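# Online Model Selection with Graph-Structured Feedback: With Two Queries per Round and an Oblivious Adversary, Sequential Complexity Is Paid Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Online multi-kernel learning can save computation by evaluating only $M$ of its $N$ kernels per round. Each kernel then learns from a fraction of the stream, and the usual analysis multiplies its regret by about $\sqrt{N/M}$. We show that, for bounded losses, $M\ge2$ and an oblivious adversary, this factor need only multiply the *statistical* complexity of a model. The cost of learning sequentially and of tracking a changing function is paid once, up to logarithmic factors. The result holds for general hypothesis classes with known complexity bounds, on any bipartite feedback graph with two nodes queried per round.

Let $\rho$ be the fractional covering number of the graph, and consider $N$ copies of a nontrivial finite binary class that read separate inputs. Against comparators with $S$ segments and at most $K-1$ changes of class, the minimax expected regret of learners that fix their mixture before seeing the example is
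$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt{S\,d_LT}+\sqrt{K\rho\,d_VT}\Big\}\Big),$$
where $d_L$ is the Littlestone dimension and $d_V$ is the VC dimension. For bounded kernels and convex Lipschitz losses, the regret against a unit-norm function that drifts by $P$ within one kernel is $\tilde O(\sqrt{PT}+\sqrt{\rho T})$. Obliviousness is necessary: if $d_L\ge2$, an adversary who sees past queries forces regret $\Omega(\min\{T,\sqrt{\rho Sd_LT}\})$.

## 1. Introduction

Multi-kernel learning lets the data choose a kernel from a dictionary. Raker (Shen et al., 2019) does this online with random features and evaluates every kernel in every round. OMKL-GF (Ghari & Shen, 2020) evaluates only a subset, chosen through a bipartite feedback graph. It has sublinear regret against the best fixed random-feature function. The underlying question is how much must be lost by leaving most of the dictionary unevaluated.

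For fixed experts the regret is $\tilde\Theta(\sqrt{NT/M})$ (Seldin et al., 2014). For models that must themselves be trained, known bounds multiply the complexity of learning one model by a power of the dictionary size. This is so for corralling (Agarwal et al., 2017) and for kernel and model selection with few evaluations (Li & Liao, 2022; Li et al., 2024). For stochastic black-box learners with regret $T^\alpha$, Latypov et al. (2025) obtain a term $(N/M)^{1-\alpha}T^\alpha$ and a matching lower bound. For binary classes, the product form reads $\sqrt{(N/M)Sd_LT}$.

This paper shows that the product is avoidable. Deciding whether a model *would have* helped in a past interval is a batch estimation problem, even if the stream is far from i.i.d. Only polylogarithmically many models have to be learned sequentially at any time. With two queries per round, the contributions are as follows.

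- **An additive bound (Theorem 1).** For bounded losses and an oblivious adversary, the regret is at most a full-information tracking term plus a Rademacher term, up to logarithms. Only the second term involves the graph. The algorithm needs complexity bounds for the classes, but no information about the comparator.
- **A characterization (Theorem 2).** The bound is tight up to logarithms for every graph and every nontrivial finite binary class, when copies of the class read separate inputs.
- **Dynamic regret for kernels (Corollary 3).** For convex Lipschitz losses and an oblivious adversary, the costs of drift and of dictionary size add.
- **A separation (Theorem 4).** Against an adversary who sees past queries, the product form is unavoidable in the setting of Theorem 2 whenever $d_L\ge2$.

**Related work.** The closest result in spirit is that of Asi et al. (2026). They show that polylogarithmically many experts suffice against an oblivious adversary, using hedged bets over a baseline. Their experts are fully observed and need no training. Zheng et al. (2019) and Azizi et al. (2022) reduce the joint cost of switches and arms in bandits with few good arms. Attias et al. (2026) find an analogous division between Littlestone and VC dimension in the oracle complexity of learning a single class. That estimating the best loss can be cheaper than attaining it appears in Kong & Valiant (2018).

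Several tools are borrowed:

- multi-scale random probes (Auer et al., 2019; Zhang, 2026);
- aggregation that protects a baseline (Even-Dar et al., 2008);
- fixed share (Herbster & Warmuth, 1998);
- online boosting (Beygelzimer et al., 2015);
- moment matching (Lepski et al., 1999; Cai & Low, 2011);
- the undetectable informed trader of Kyle (1985), on which the adaptive adversary is modeled.

## 2. Problem Statement

Let $\mathcal F_1,\dots,\mathcal F_N$ be hypothesis classes, regarded as disjoint. In round $t$, an example $(\mathbf x_t,y_t)$ gives each hypothesis $f$ a loss $\ell_t(f)$. A *mixture* is a distribution over hypotheses, and its loss is the mean loss. If the loss is convex in the prediction, the weighted average prediction does at least as well. All suprema below are assumed measurable.

A bipartite feedback graph has selective nodes $j=1,\dots,J$, whose neighborhoods $\mathcal N_j\subseteq[N]$ cover $[N]$. Each round proceeds as follows.

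1. The learner queries **two** selective nodes. Let $O_t$ be the union of their neighborhoods.
2. Before seeing the example, it chooses a mixture $c_t$ over hypotheses from the classes in $O_t$.
3. It incurs $\ell_t(c_t)$. It observes $y_t$ and the inputs or features used by the classes in $O_t$, which determine $\ell_t$ on those classes.

The *fractional covering number* $\rho$ is the least number for which some distribution $p$ on selective nodes satisfies
$$q_n:=\Pr_{j\sim p}(n\in\mathcal N_j)\ge1/\rho\quad\text{for all }n.$$
By linear programming duality, there is a distribution $\nu$ on $[N]$ with
$$\nu(\mathcal N_j)\le1/\rho\quad\text{for all }j.\tag{1}$$

This covers the *budget model*, in which any $M$ classes may be evaluated and $2\le M\le N$. For upper bounds, use groups of size at most $\lfloor M/2\rfloor$, so that $\rho\le4N/M$. For lower bounds, use the graph of all $M$-subsets, which has $\rho=N/M$.

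For $1\le K\le S\le T$, an *$(S,K)$-comparator* is a sequence $f_1^*,\dots,f_T^*$ that changes at most $S-1$ times and whose class changes at most $K-1$ times. The regret is
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\big(\ell_t(c_t)-\ell_t(f_t^*)\big).$$

The upper bound uses two assumptions.

**(a1)** Losses lie in $[0,1]$, and the stream is fixed before play begins.

**(a2)** For each $n$ there are known, nondecreasing, concave functions on $[0,\infty)$ with $R_n(m)\ge A_n(m)\ge\sqrt m$. For every integer $m$ they satisfy:

- *Sequential complexity.* Some deterministic full-information learner, playing mixtures over $\mathcal F_n$, has regret at most $R_n(m)$ against $\mathcal F_n$ on every subsequence of at most $m$ rounds of any stream.
- *Statistical complexity.* For any set $I$ of $m$ rounds and independent uniform signs $\sigma_t$, we have $\mathbb E\sup_{f\in\mathcal F_n}\sum_{t\in I}\sigma_t\ell_t(f)\le A_n(m)$.

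## 3. Online Model Selection with Window Tests

The algorithm, OMS-WT, is a chain of stages. Stage $i$ receives a *reference* mixture $c_t^{i-1}$ and tries to improve on it. It divides time into windows and tests which classes would have beaten the reference in each window. It trains one class per window, favoring those that passed earlier tests.

Pad the horizon with dummy rounds of zero loss so that $T\ge2$ is a power of two. Set
$$\Lambda=1+\log_2T,\qquad\lambda=2+\log_2(NT),\qquad Q=28\Lambda^4,\qquad\gamma=\frac1{3Q}.$$
Each of the $Q$ stages independently draws a triple $(h,\tau,B)$ uniformly from $\{1,2,4,\dots,T\}^3$. These are its accuracy, its window length and its number of tests. It sets
$$H=60\lambda h/\gamma,\qquad\eta=\gamma/(2h).$$
Class $n$ is *eligible* for the stage if
$$B\le\min\{\rho,\tau\},\qquad R_n(\tau)\le h,\qquad B\,A_n(\tau/B)\le h.\tag{2}$$

**Algorithm 1** OMS-WT

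**Initialize:** Let $c_t^0$ be any fixed hypothesis. In every stage set $w_n=1/N$ for all $n$.

**For** $t=1,\dots,T$:

1. Each stage that starts a window draws a candidate class $\hat n\sim w$ and independent nodes $j_1,\dots,j_B\sim p$. It starts a fresh learner for $\mathcal F_{\hat n}$ with horizon $\tau$, and sets $u=T^{-2}$.
2. For $i=1,\dots,Q$, let $a_t$ be the current mixture of stage $i$'s learner. Set $c_t^i=a_t$ with probability $u/(1+u)$, and $c_t^i=c_t^{i-1}$ otherwise.
3. Play $c_t^Q$, using the first query on a node that contains its class.
4. Draw a uniform stage $i$ and one of the following *tasks* for the second query. Only stage $i$ uses the result.
   - *Reference*, with probability $1/3$. Observe the class of $c_t^{i-1}$ and multiply $u$ by $1+\eta\ell_t(c_t^{i-1})/\gamma$.
   - *Training*, with probability $1/3$. Observe class $\hat n$, multiply $u$ by $1-\eta\ell_t(a_t)/\gamma$, and update the learner.
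   - *Test $b$*, with probability $1/(3B)$ for each $b\in[B]$. Query $j_b$ and store the observation.
5. Each stage that ends a window updates $w$ by (3).

At the end of a window, a stage forms the following sums over its own tasks in that window:
$$\hat L=\frac1\gamma\sum_{t:\,\text{reference}}\ell_t(c_t^{i-1}),\qquad\hat V_{n,b}=\frac B\gamma\inf_{f\in\mathcal F_n}\sum_{t:\,\text{test }b}\ell_t(f).$$
Class $n$ *passes* test $b$ if it is eligible and $\hat L-\hat V_{n,b}\ge5H$. This event is defined for every $n$, and the stage can check it when $n\in\mathcal N_{j_b}$. The update is
$$m_n=\prod_{b=1}^B\Big(1+\frac{\mathbb 1\{n\in\mathcal N_{j_b},\ n\text{ passes }b\}}{\rho q_n}\Big),\quad\tilde w_n=\frac{w_nm_n}{\sum_kw_km_k},\quad w_n\leftarrow\Big(1-\frac1T\Big)\tilde w_n+\frac1{NT}.\tag{3}$$

## 4. Regret Analysis

Below, $c$ and $C$ are positive universal constants, and a tilde hides powers of $\log(NT)$.

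**Theorem 1.** *Under (a1) and (a2), the following holds for OMS-WT on every feedback graph, simultaneously for all $S$, $K$ and all $(S,K)$-comparators. Let $R\ge A$ be nondecreasing concave functions with $R\ge R_n$ and $A\ge A_n$ for each class $n$ used by the comparator. Then*
$$\mathrm{Reg}\le C\lambda^7\Big[S\,R\Big(\frac TS\Big)+K\rho\,A\Big(\frac T{K\rho}\Big)\Big].\tag{4}$$

*Proof.* See Appendix A. □

The first term is the usual guarantee for a learner that is told the correct classes and change points. The complexities of unused classes do not appear in (4).

For the lower bounds, let $\mathcal F$ be a finite class of $\{\pm1\}$-valued functions with VC dimension $d_V$ and Littlestone dimension $d_L$. Call $\mathcal F$ *nontrivial* if it has at least two members and one of them is nonconstant. In the *$N$-view problem* for $\mathcal F$, the input is $\mathbf x_t=(x_{1,t},\dots,x_{N,t})$ and the label is $y_t\in\{\pm1\}$. Class $n$ is a copy of $\mathcal F$ that reads $x_{n,t}$, with loss $(1-y_tf(x_{n,t}))/2$.

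**Theorem 2.** *Fix any nontrivial finite binary class, any feedback graph, and $1\le K\le S\le T$. Under the protocol of Section 2 with an oblivious adversary, the minimax regret of the $N$-view problem against $(S,K)$-comparators lies between $c\lambda^{-3/2}\Psi$ and $C\lambda^7\Psi$, where*
$$\Psi=\min\Big\{T,\ \sqrt{Sd_LT}+\sqrt{K\rho d_VT}\Big\}.$$

*Proof.* See Appendix B. □

Limited evaluation therefore costs only logarithmic factors whenever $K\rho d_V\le Sd_L$. The separation already appears for a fixed comparator. Thresholds on $2^L$ points have $d_V=1$ and $d_L=L$, so with two evaluations per round the regret is $\tilde\Theta(\min\{T,\sqrt{(L+N)T}\})$.

Next consider kernels. Kernel $n$ has a feature map with $\|\mathbf z_n(\mathbf x)\|\le1$, which may be a random-feature map or the exact Hilbert space map. A comparator predicts $\langle\theta_t,\mathbf z_{n_t}(\mathbf x_t)\rangle$ with $\|\theta_t\|\le1$. Its path length is $\sum_{t:\,n_{t+1}=n_t}\|\theta_{t+1}-\theta_t\|$.

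**Corollary 3.** *Assume (a1), and let the loss be convex and $1$-Lipschitz in the prediction on $[-1,1]$. With two queries per round, one algorithm achieves*
$$\mathrm{Reg}=\tilde O\big(\sqrt{PT}+\sqrt{K\rho T}\big)$$
*against every comparator with path length at most $P$ and at most $K-1$ kernel changes, without knowing $P$ or $K$. For every graph with $N\ge2$, there are shift-invariant kernels and such a loss for which every learner has worst-case regret $\Omega(\min\{T,\sqrt{PT}+\sqrt{K\rho T}\})$.*

*Proof.* See Appendix C. □

**Theorem 4.** *Consider the $N$-view problem for any finite binary class with $d_L\ge2$, on any feedback graph. An adversary who sees the past sets $O_t$ can force*
$$\mathrm{Reg}\ge\tfrac1{32}\min\Big\{T,\ \sqrt{\rho S(d_L-1)T}\Big\}$$
*against an $(S,1)$-comparator chosen before play begins.*

*Proof.* See Appendix D. □

## 5. Conclusion

With two queries per round and an oblivious adversary, limited evaluation multiplies statistical complexity but not sequential complexity, up to logarithms. The bounds here are in expectation, and the logarithmic factors are not optimized. The algorithm limits model evaluations rather than running time, since its tests solve empirical risk minimization problems. These problems are convex for kernels. The case of one query per round is not resolved here.

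## References

- Agarwal, Luo, Neyshabur, Schapire. Corralling a band of bandit algorithms. COLT, 2017.
- Alon, Ben-Eliezer, Dagan, Moran, Naor, Yogev. Adversarial laws of large numbers and optimal regret in online classification. STOC, 2021.
- Asi, Feldman, Kale, Koren, Singhal, Talwar. A few experts suffice: Near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113, 2026.
- Attias, Hanneke, Ramaswami. Regret-oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155, 2026.
- Auer, Gajane, Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT, 2019.
- Azizi, Duong, Abbasi-Yadkori, György, Vernade, Ghavamzadeh. Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001, 2022.
- Ben-David, Pál, Shalev-Shwartz. Agnostic online learning. COLT, 2009.
- Beygelzimer, Hazan, Kale, Luo. Online gradient boosting. NeurIPS, 2015.
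- Cai, Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Annals of Statistics, 2011.
- Even-Dar, Kearns, Mansour, Wortman. Regret to the best vs. regret to the average. Machine Learning, 2008.
- Ghari, Shen. Online multi-kernel learning with graph-structured feedback. ICML, 2020.
- Herbster, Warmuth. Tracking the best expert. Machine Learning, 1998.
- Kong, Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.
- Kyle. Continuous auctions and insider trading. Econometrica, 1985.
- Latypov, Suvorikova, Kroshnin, Gasnikov, Dorn. Managing self-learning experts under per-round budget constraints. arXiv:2510.22654, 2025.
- Lepski, Nemirovski, Spokoiny. On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields, 1999.
- Li, Liao. Improved regret bounds for online kernel selection under bandit feedback. ECML-PKDD, 2022.
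- Li, Wu, Xu, King. On the necessity of collaboration for online model selection with decentralized data. arXiv:2404.09494, 2024.
- Rakhlin, Sridharan, Tewari. Online learning via sequential complexities. JMLR, 2015.
- Seldin, Bartlett, Crammer, Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. ICML, 2014.
- Shen, Chen, Giannakis. Random feature-based online multi-kernel learning in environments with unknown dynamics. JMLR, 2019.
- Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
- Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.
- Zheng, Luo, Diakonikolas, Wang. Equipping experts/bandits with long-term memory. NeurIPS, 2019.
- Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## A. Proof of Theorem 1

Three lemmas describe a single stage. They are then combined to show that each stage removes a fixed fraction of the remaining regret.

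**Lemma 5.** *Let $b_t$ be independent Bernoulli$(r)$ variables on a fixed window of length $\tau$, and let $\mu\ge\max\{1,r\tau\}$. With probability at least $1-2e^{-x}$,*
$$\sup_{f\in\mathcal F_n}\Big|\sum_t(b_t-r)\ell_t(f)\Big|\le(56+x)A_n(\mu).$$

*Proof.* Let $Z=\sup_f\sum_t(b_t-r)\ell_t(f)$ and $Y=\sup_f\sum_t\sigma_tb_t\ell_t(f)$. Symmetrization gives $\mathbb Ee^{sZ}\le\mathbb Ee^{2sY}$ for $s>0$.

Condition on the $b_t$, and let $m=\sum_tb_t$. Then $Y$ has mean at most $A_n(m)$, and each of its $m$ signs affects it by at most $2$. The bounded differences inequality gives
$$\mathbb E[e^{2sY}\mid b]\le\exp\big(2sA_n(m)+2s^2m\big).$$
Take $s=1/A_n(\mu)$. Since $A_n(m)\le(1+m/\mu)A_n(\mu)$ and $A_n(\mu)^2\ge\mu$,
$$\mathbb Ee^{sZ}\le e^2\,\mathbb Ee^{4m/\mu}\le\exp\big(2+\mu(e^{4/\mu}-1)\big)\le e^{56}.$$
Apply Markov's inequality, and repeat with the opposite sign. □

Fix a stage $i$. In the next two lemmas, all expectations are conditional on its triple. Let $\mathcal H$ be the $\sigma$-field generated by all triples, all task draws, and the internal randomness of stages $1,\dots,i-1$. The reference sequence and all pass events of stage $i$ are $\mathcal H$-measurable. The random bits with which stage $i$ draws its nodes and candidates are independent of $\mathcal H$.

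For a window $W$, define
$$L=\sum_{t\in W}\ell_t(c_t^{i-1}),\qquad V_n=\inf_{f\in\mathcal F_n}\sum_{t\in W}\ell_t(f),\qquad\hat V_{n,0}=\frac1\gamma\inf_{f\in\mathcal F_n}\sum_{t:\,\text{training}}\ell_t(f).$$
Let $\mathcal G\in\mathcal H$ be the event that, for every window, every eligible $n$ and every $0\le b\le B$,
$$|\hat L-L|\le H,\qquad|\hat V_{n,b}-V_n|\le H.\tag{5}$$

To bound its probability, apply Lemma 5 with $x=3\lambda$. Use $(r,\mu)=(\gamma/B,\tau/B)$ for tests and $(r,\mu)=(\gamma,\tau)$ for training. By (2), each inequality for $\hat V_{n,b}$ fails with probability at most $2e^{-3\lambda}$. Azuma's inequality gives the same bound for $\hat L$, because the increments are at most $1/\gamma$ and eligibility implies $h\ge\sqrt\tau$. There are at most $3NT$ distinct inequalities, so
$$\Pr(\mathcal G^c)\le1/T.\tag{6}$$

Let $\varphi_n^W$ be the fraction of the $B$ tests in window $W$ that class $n$ passes. Let $w^W$ be the weight vector at the start of $W$.

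**Lemma 6.** *For every triple,*
$$\mathbb E\sum_{t=1}^T\big(\ell_t(c_t^{i-1})-\ell_t(c_t^i)\big)\ge H\,\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_W\langle w^W,\varphi^W\rangle\Big]-\frac2\gamma.$$

*Proof.* With indicators referring to the tasks of stage $i$, put
$$\hat g_t=\frac{\mathbb 1\{\text{reference}\}\ell_t(c_t^{i-1})-\mathbb 1\{\text{training}\}\ell_t(a_t)}\gamma.$$
This is conditionally unbiased for $\ell_t(c_t^{i-1})-\ell_t(a_t)$. Also $u_{t+1}=u_t(1+\eta\hat g_t)$ and $|\eta\hat g_t|\le1/(2h)\le1/2$. Therefore
$$\ln\frac{1+u_{t+1}}{1+u_t}\le\eta\,\frac{u_t}{1+u_t}\,\hat g_t.$$
The right side has expectation $\eta\,\mathbb E[\ell_t(c_t^{i-1})-\ell_t(c_t^i)]$. So the expected gain in a window is at least
$$\frac{\mathbb E\ln(1+u_{\rm end})-T^{-2}}\eta.\tag{7}$$

Suppose that $\mathcal G$ holds and $\hat n$ passes some test $b$. By (a2), (2) and (5),
$$\sum_{t\in W}\hat g_t\ge\hat L-\hat V_{\hat n,0}-h/\gamma\ge\hat L-\hat V_{\hat n,b}-3H\ge2H.$$
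Use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, together with $\tau\le h^2$ and $\eta H=30\lambda$. This gives
$$\ln u_{\rm end}\ge-2\ln T+2\eta H-\tfrac14\ge\eta H.$$
In all other cases $\ln(1+u_{\rm end})\ge0$.

Given $\mathcal H$ and $w^W$, the candidate passes some test with probability at least $\langle w^W,\varphi^W\rangle$. Sum (7) over windows. The subtracted terms total at most $1/(\eta T)\le2/\gamma$. □

**Lemma 7.** *Suppose $B\le\rho$. For every fixed sequence of classes $(n_W)$ with at most $K-1$ changes,*
$$\mathbb E\Big[\sum_W\langle w^W,\varphi^W\rangle\,\Big|\,\mathcal H\Big]\ge\frac14\sum_W\varphi^W_{n_W}-\frac{\rho K\lambda}{2B}.$$

*Proof.* Condition on $\mathcal H$ and on the current weights. The nodes $j_b$ are independent and $\rho q_n\ge1$, so
$$\mathbb Em_n=(1+1/\rho)^{B\varphi_n}\le1+\frac{2B\varphi_n}\rho,\qquad\mathbb E\ln m_n=B\varphi_nq_n\ln\Big(1+\frac1{\rho q_n}\Big)\ge\frac{B\varphi_n}{2\rho}.$$
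Jensen's inequality, applied to the normalizer in (3), yields
$$\mathbb E\ln\frac{\tilde w_n}{w_n}\ge\frac B\rho\Big(\frac{\varphi_n}2-2\langle w,\varphi\rangle\Big).\tag{8}$$

Every weight is at least $1/(NT)$, and the mixing step lowers a log-weight by at most $2/T$. Telescoping over each of the at most $K$ constant runs of $(n_W)$ gives
$$\sum_W\ln\frac{\tilde w^W_{n_W}}{w^W_{n_W}}\le K\ln(NT)+2\le K\lambda.$$
Sum (8) and rearrange. □

**Choice of triples.** Fix the comparator and let $\Delta$ be the bracket in (4). Padding changes $\Delta$ by at most a factor of two. We may assume $\Delta\le T/4$, since otherwise (4) is immediate. By concavity, $R(m)/m$ and $A(m)/m$ are nonincreasing.

Let $\bar\tau$ be the largest power of two with $R(\bar\tau)/\bar\tau\ge\Delta/T$. It exists because $R(1)\ge1$, and $\bar\tau<T/S$ because $\Delta>SR(T/S)$. Let $h$ be the least power of two that is at least $R(\bar\tau)$. Maximality gives $R(\bar\tau)\le R(2\bar\tau)<2\bar\tau\Delta/T$. Hence
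$$hS\le hT/\bar\tau\le4\Delta\le T.\tag{9}$$

For each power of two $\tau\in(h,\bar\tau]$, let $B_\tau$ be the largest power of two $B\le\rho$ with $BA(\tau/B)\le h$. The value $B=1$ qualifies. Also $B_\tau<\tau$, because $\sqrt{B_\tau\tau}\le h<\tau$. So every class used by the comparator is eligible for $(h,\tau,B_\tau)$. We claim that
$$K\rho h/B_\tau\le8\Delta.\tag{10}$$

If $2B_\tau>\rho$, this follows from (9) and $K\le S$. Otherwise put $\mu=\tau/(2B_\tau)$ and $\mu^*=T/(K\rho)$. Maximality gives $h<2B_\tau A(\mu)$, so
$$\frac{A(\mu)}\mu>\frac h\tau\ge\frac{R(\bar\tau)}{\bar\tau}\ge\frac\Delta T\ge\frac{A(\mu^*)}{\mu^*}.$$
Thus $\mu<\mu^*$, and $K\rho h/B_\tau<2K\rho A(\mu^*)\le2\Delta$. This proves (10).

**Counting useful windows.** Let $H$ correspond to this $h$, and set $\Phi=(H/h)\lambda\Delta=60\lambda^2\Delta/\gamma$. Write
$$\Gamma_i=\mathbb E\sum_t\big(\ell_t(c_t^i)-\ell_t(f_t^*)\big).$$
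The *advantage* of a window is the sum of $\ell_t(c_t^{i-1})-\ell_t(f_t^*)$ over it. Call a dyadic window *heavy* if its length is at most $\bar\tau$, the comparator is constant on it, and its advantage is at least $7H$. A heavy window has length at least $7H>h$. Let $X_\tau$ count the heavy windows of length $\tau$, so that $HX_\tau\le T$.

Split each constant segment of the comparator into maximal dyadic windows of length at most $\bar\tau$. This produces at most $2\lambda S+T/\bar\tau$ windows. Now repeatedly replace any heavy window by its two halves. Each split uses a different heavy window and adds one window to the partition. At the end, every window has advantage below $7H$. Hence
$$\Gamma_{i-1}\le7H\Big(\sum_\tau\mathbb EX_\tau+2\lambda S+T/\bar\tau\Big).$$
With (9), this gives
$$H\sum_\tau\mathbb EX_\tau\ge\Gamma_{i-1}/7-12\Phi.\tag{11}$$

**Progress of a stage.** The law of the reference sequence, and hence of $X_\tau$, does not depend on the triple of stage $i$. Suppose that triple is $(h,\tau,B_\tau)$. On $\mathcal G$, (5) shows that the comparator's class passes every test in every heavy window of length $\tau$.

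Let $n_W$ be the comparator's class in the first round of $W$. By Lemmas 6 and 7, (6) and (10), the expected gain of the stage is at least
$$\frac H4\,\mathbb EX_\tau-1-4\Phi-\frac2\gamma.$$
There are at most $\Lambda$ such triples, and each has probability $\Lambda^{-3}$. Every other triple gains at least $-2/\gamma$, by Lemma 6. Averaging and using (11),
$$\Gamma_{i-1}-\Gamma_i\ge\frac1{\Lambda^3}\Big(\frac{\Gamma_{i-1}}{28}-3\Phi-5\Lambda\Phi\Big)-\frac2\gamma\ge\frac{\Gamma_{i-1}-252\Lambda\Phi}{28\Lambda^3}.$$
The last step uses $2\Lambda^3/\gamma\le\Lambda\Phi$. Since $\Gamma_0\le T$ and $Q=28\Lambda^4$,
$$\Gamma_Q\le252\Lambda\Phi+Te^{-\Lambda}\le C\lambda^7\Delta.$$
This proves Theorem 1. □

## B. Proof of Theorem 2

**Upper bound.** We use three published facts.

- The Rademacher average of a binary class on $m$ points is at most $C\sqrt{d_Vm}$ (Vershynin, 2018, Section 8.3).
- Its sequential Rademacher complexity is at most $C\sqrt{d_Lm}$ (Alon et al., 2021).
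- For a finite class, the minimax regret of mixtures is at most twice the sequential Rademacher complexity of the loss class (Rakhlin et al., 2015).

The last guarantee also covers shorter sequences, because appending examples with fair random labels does not decrease expected regret. So (a2) holds with $R_n(m)=C\sqrt{d_Lm}$ and $A_n(m)=C\sqrt{d_Vm}$, and Theorem 1 applies.

**First lower bound.** This is the construction of Ben-David et al. (2009). Give all classes the same input. For a horizon $T_0$, descend a shattered tree of depth $r=\min\{d_L,T_0\}$. Repeat each node $\lfloor T_0/r\rfloor$ times with fair labels, and then follow the majority label.

Every learner has expected loss $1/2$ per round. By Khintchine's inequality, the hypothesis at the final leaf does better by $c\sqrt{rT_0}$ in expectation. Concatenating $S$ independent copies with $T_0=\lfloor T/S\rfloor$ gives
$$\mathrm{Reg}\ge c\min\{T,\sqrt{Sd_LT}\}.\tag{12}$$
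Here and below, leftover rounds receive independent fair labels.

If $\rho<32$, then (12) suffices, because $K\le S$ and $d_V\le d_L$. Otherwise we also need the following lemma.

**Lemma 8.** *Let $\rho\ge32$ and $T_0\le T$. There is a distribution over streams of length $T_0$ on which every learner has expected regret at least $c\lambda^{-3/2}\min\{T_0,\sqrt{\rho d_VT_0}\}$ against the best single hypothesis.*

*Proof.* We use Lemma 1 of Cai & Low (2011), with Bernstein's bound on polynomial approximation of $|x|$. Together they state that, for every even $k\ge2$, there are two distributions on $[-1,1]$ whose first $k$ moments agree and whose mean absolute values differ by at least $c/k$.

*Parameters.* Put $m=\lfloor16T_0/\rho\rfloor\le T_0/2$. We choose $d$ pairs of points $x^j_+,x^j_-$ and two priors $\pi_0,\pi_1$ on $[-a,a]$. Here $a=\min\{1,\sqrt{d/(128m)}\}$, with $a=1$ if $m=0$. Write $g=\mathbb E_{\pi_1}|\beta|-\mathbb E_{\pi_0}|\beta|$, and let $C_0$ be a sufficiently large constant.

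- If $\min\{\lfloor d_V/2\rfloor,T_0\}\ge C_0\lambda^3$, let $d$ be this minimum and take the points from a shattered set. Use the distributions above with $k=2\lceil\lambda/2\rceil$, scaled by $a$. Then $g\ge ca/\lambda$.
- Otherwise let $d=1$, and choose the pair so that some $f\in\mathcal F$ has $f(x^1_\pm)=\pm1$. Let $\pi_0$ and $\pi_1$ be point masses at $0$ and $a$, and put $k=0$. Then $g=a$.

*The stream.* Draw $n^*\sim\nu$. Independently draw $\beta_{n,j}\sim\pi_1$ if $n=n^*$, and $\beta_{n,j}\sim\pi_0$ otherwise. Labels are independent fair signs. For each class and round, independently draw a uniform $j\in[d]$ and a sign $\xi$ with mean $\beta_{n,j}$. Set $x_{n,t}=x^j_{y_t\xi}$.

Given the $\beta_{n,j}$, a hypothesis $f$ of class $n$ satisfies
$$\mathbb E[y_tf(x_{n,t})]=\frac1d\sum_j\beta_{n,j}\frac{f(x^j_+)-f(x^j_-)}2\le\frac1d\sum_j|\beta_{n,j}|=:v_n,$$
and some hypothesis attains equality. Let $Z=\max_n|v_n-\mathbb E[v_n\mid n^*]|$. In the first case, Hoeffding's lemma gives $\mathbb EZ\le a\sqrt{\ln(2N)/(2d)}\le g/16$, by the choice of $C_0$. In the second case $Z=0$.

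Let $T_n$ count the rounds with $n\in O_t$. The learner's mixture is fixed before the example is drawn, so
$$\mathrm{Reg}\ge\frac12\,\mathbb E\sum_t\Big(v_{n^*}-\max_{n\in O_t}v_n\Big)\ge\frac g2\,\mathbb E[T_0-T_{n^*}]-\frac{gT_0}{16}.\tag{13}$$

*The special class is rarely observed.* Consider $r$ signs with a common mean $\beta\sim\pi$. Their density relative to fair signs is $\sum_{I\subseteq[r]}\mathbb E_\pi[\beta^{|I|}]\prod_{s\in I}\xi_s$. By Parseval's identity and moment matching, the total variation distance between their laws under $\pi_0$ and $\pi_1$ is at most
$$\Big(\sum_{s>k}\binom rsa^{2s}\Big)^{1/2}.$$

Among $m$ samples $(j,\xi)$ from one class, the number $r$ with a given index $j$ satisfies $\mathbb E\binom rs\le(m/d)^s$. Condition on the indices, sum over $j$, and apply Jensen's inequality. The distance between the two laws of the $m$ samples is then at most
$$d\Big(\sum_{s>k}128^{-s}\Big)^{1/2}\le\frac{d\cdot128^{-k/2}}8\le\frac18.$$

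Let $\Pr_0$ be the law in which all classes use $\pi_0$. By (1), $\sum_n\nu_n\mathbb E_0T_n\le2T_0/\rho$. Markov's inequality gives $\sum_n\nu_n\Pr_0(T_n>m)\le1/8$.

The event $\{T_n>m\}$ depends on the samples of class $n$ only through the first $m$ that are observed. All other sources of randomness have the same law under $\Pr_0$ and under $n^*=n$. Therefore $\Pr(T_{n^*}>m)\le1/4$, and $\mathbb E[T_0-T_{n^*}]\ge3T_0/8$.

Now (13) gives $\mathrm{Reg}\ge gT_0/8$, and $aT_0\ge c\min\{T_0,\sqrt{\rho dT_0}\}$. In the first case this proves the claim with the better factor $\lambda^{-1}$. In the second case it proves the claim because $\min\{d_V,T_0\}\le C\lambda^3$. □

Concatenate $K$ independent copies with $T_0=\lfloor T/K\rfloor$. Earlier copies give no information about later ones, and the resulting comparator is an $(S,K)$-comparator. Hence
$$\mathrm{Reg}\ge c\lambda^{-3/2}\min\{T,\sqrt{K\rho d_VT}\}.$$
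Take the larger of this bound and (12). Both distributions are independent of the learner, so averaging yields a fixed stream with the stated regret. This proves Theorem 2. □

## C. Proof of Corollary 3

**Upper bound.** Let $\mathcal F_n$ consist of all paths $(\theta_t)_{t\le T}$ in the unit ball with total variation at most $1$. A path predicts $\langle\theta_t,\mathbf z_n(\mathbf x_t)\rangle$ in round $t$.

On a subsequence of at most $m$ rounds, run projected gradient descent from zero with step size $s$. Its regret against any such path is at most $5/(2s)+sm/2$ (Zinkevich, 2003). Indeed, the initial squared distance to the path is at most $1$, and a move of the path by $\delta$ increases the squared distance by at most $4\delta$. With $s=\sqrt{5/m}$, the regret is at most $3\sqrt m$.

For the Rademacher average, contraction reduces the problem to the predictions. Let $Y_r$ be the partial sums of $\sigma_t\mathbf z_n(\mathbf x_t)$ along the subsequence. Summation by parts bounds the supremum by $\|Y_m\|+\max_r\|Y_r\|$. By Doob's inequality, its expectation is at most $3\sqrt m$.

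So (a2) holds with $R_n(m)=A_n(m)=3\sqrt m$. Cut the comparator whenever its kernel changes or the variation of the current segment would exceed $1$. This gives $S\le K+P$ segments, and each agrees with a member of the relevant class. Theorem 1 gives the upper bound.

**Lower bound.** Use $\kappa_n(\mathbf x,\mathbf x')=\cos(x_n-x_n')$, with features $(\sin x_n,\cos x_n)$, inputs $x_n\in\{0,\pi\}$, and loss $(1-y\hat y)/2$. Every parameter in the unit ball then has the loss of a mixture over $\mathcal F=\{\cos,-\cos\}$. So the constructions of Appendix B apply.

- A change of sign costs path length $2$. Thus (12) with $S=\min\{T,1+\lfloor P/2\rfloor\}$ gives $c\min\{T,\sqrt{PT}\}$.
- If $\rho\ge32$, then $K$ copies of the second case of Lemma 8 give $c\min\{T,\sqrt{K\rho T}\}$. There is no logarithmic loss because $g=a$, and the comparator has path length zero.
- If $\rho<32$, use (12) with $S=K$, but set $x_{2,t}=\pi-x_{1,t}$. A change of sign is then a change of kernel, and we obtain $c\min\{T,\sqrt{KT}\}$ with path length zero. □

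## D. Proof of Theorem 4

Take a shattered tree of depth $d_L$ with root $x^\circ$. The subtree below the label $+1$ has depth $d_L-1$, and it is shattered by hypotheses with $f(x^\circ)=1$.

Use $G=\min\{S(d_L-1),T\}$ blocks of length $\tau=\lfloor T/G\rfloor$, and put $\varepsilon=\frac12\min\{1,\sqrt{\rho/\tau}\}$. Each class descends its own copy of the subtree, one level per block, and restarts after $d_L-1$ blocks. A sign $\sigma_n$ for each block determines the branch taken at the end of that block.

**The adversary.** Draw $n^*\sim\nu$, and draw all branch signs of class $n^*$ in advance, independently and uniformly. Hypotheses consistent with the resulting paths form an $(S,1)$-comparator.

At the start of each block, set $\mu_n=0$ for all $n$. In each round, draw a fair label $y_t$ and conditionally independent signs $\xi_n$. These signs are fair, except that $\xi_{n^*}$ has mean $\varepsilon(\sigma_{n^*}-\mu_{n^*})$. Let $x_{n,t}$ be the current node of class $n$ if $y_t\xi_n=1$, and let it be $x^\circ$ otherwise. After the round, update
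$$\mu_n\leftarrow\mu_n+\varepsilon\xi_n(1-\mu_n^2)\qquad\text{for each }n\in O_t.\tag{14}$$
This keeps $\mu_n$ in $[-1,1]$, since $\varepsilon\le1/2$. At the end of the block, draw $\sigma_n$ with mean $\mu_n$, independently for each $n\ne n^*$.

**The special class cannot be detected.** Let the *transcript* consist of the learner's random bits and choices, the labels, the observed signs $\xi_n$, and the branch signs of all finished blocks. We show by induction that, given the transcript and $n^*$, the current sign $\sigma_{n^*}$ has mean $\mu_{n^*}$.

This holds at the start of a block. If it holds before a round, then $\xi_{n^*}$ is conditionally fair. When $\xi_{n^*}$ is observed, Bayes' rule gives the new mean
$$\mathbb E\big[\sigma\big(1+\varepsilon\xi(\sigma-\mu)\big)\big]=\mu+\varepsilon\xi(1-\mu^2),$$
where the expectation is over $\sigma$. This is the update (14).

Consequently all observed signs are conditionally independent and fair. At the end of a block, the branch signs are conditionally independent with means $\mu_n$. Neither rule depends on $n^*$, so the transcript is independent of $n^*$. By (1), $\Pr(n^*\in O_t)\le2/\rho$ in every round.

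**The regret.** The learner uses only observed classes, whose inputs are conditionally independent of the label. Its expected loss is therefore $1/2$ per round.

Within a block, $\mu_{n^*}$ is a martingale. It moves by at most $\varepsilon$, and only when $n^*\in O_t$. Hence $\mathbb E\mu_{n^*}^2\le2\varepsilon^2\tau/\rho\le1/2$. The comparator satisfies
$$\mathbb E[y_tf_t^*(x_{n^*,t})]=\mathbb E\Big[\varepsilon(\sigma_{n^*}-\mu_{n^*})\frac{\sigma_{n^*}-1}2\Big]=\frac\varepsilon2\big(1-\mathbb E\mu_{n^*}^2\big)\ge\frac\varepsilon4.$$
The expected regret is thus at least $\varepsilon/8$ in each of the $G\tau\ge T/2$ rounds. Substituting the value of $\varepsilon$ proves Theorem 4. □

## E. Relationship between OMS-WT and OMKL-GF

Both algorithms evaluate a small, changing part of the dictionary and keep a multiplicative weight for each model. They differ in what the weight measures.

In OMKL-GF, a kernel is scored by the loss of its own online iterate, which is updated only when that kernel is selected. A good kernel must be trained before it can be recognized, so its learning error is inflated by its low observation probability.

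In OMS-WT, a class is scored by its best fit in hindsight on a sampled window. This needs no previous training, and each stage runs only one sequential learner at a time. That is why $\rho$ multiplies $A$ but not $R$ in (4).
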